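# Equidistributed Designs for Quasi Least Squares Regression with an Arbitrary Orthonormal System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quasi least squares method estimates $N$ coefficients of a response function by plain averages over $n$ design points. Rafajłowicz and Schwabe proved its consistency under a quadrature condition imposed uniformly on the whole orthonormal system. We show that a suitable design makes this condition unnecessary. For every complete orthonormal system on $[0,1]^d$, bounded or not, there is one equidistributed sequence on which the estimator is consistent for all continuous responses whenever $N\to\infty$ and $N/n\to0$. The same sequence gives the rate $n^{-2\mu/(d+2\mu)}$ for every Hölder smoothness $\mu>0$ at which the system has approximation order $N^{-\mu/d}$. Both statements follow from finite sample bounds for the bias. For $\mu<d/2$ the Hölder bound is optimal up to a power of $\log(en/N)$, in the worst case over systems with a given uniform bound. The sequence depends on the system and is obtained by an existence argument. For the trigonometric system, periodic responses and the explicit sequences $\{i\theta\}$, we give necessary and sufficient conditions on $\theta$ for consistency and for the optimal rate.

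## 1 Introduction

The purpose of this paper is to show that the quasi least squares method works with every orthonormal basis, provided that the design is chosen to suit the basis. The designs are deterministic and of open type, so that further observations never displace earlier ones. All observations receive equal weight, and no matrix is inverted.

Our starting point is the paper of Rafajłowicz and Schwabe [17]. Their Theorem 1 gives consistency when $N\to\infty$ and $N/n\to0$, and their Corollary 1 gives Stone's rate [22]. Both assume a quadrature condition (EQ), which is recalled in Section 2. This condition is restrictive: for the trigonometric system no design satisfies it. Their later papers treat additive regression [18] and Halton and Hammersley designs [19]. Designs taken from quadrature formulas were studied in [16].

With independent random points the method is known as quasi-regression [3]. For a fixed bounded response, its squared bias averaged over the design is $O(N/n)$ for any basis. This does not provide one design for all responses. Moreover, this bias is in general of the same order as the variance.

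In approximation theory the noiseless method is called hyperinterpolation [21]. An and Wu [2] replaced the exactness of the underlying quadrature rule by a two-sided Marcinkiewicz–Zygmund inequality; see [1] for quasi Monte Carlo rules. With equal weights and $O(N)$ points, such inequalities are available when the squares of the $N$ basis functions have a sum of order $N$ everywhere [13]. They fail for general spaces [7, Example 9]. For general spaces, $O(N)$ points suffice for least squares proper [7, Corollary 16]. In that case the normal equations have to be solved, and the points are selected for a given pair $(n,N)$.

Theorem 1 below needs no assumption beyond orthonormality, and it holds for all $N\le n$ along one sequence. We know of no earlier result of this kind. Under a uniform integrability condition, which covers bounded systems and Legendre polynomials, it also makes the squared bias $o(N/n)$ at the rate-optimal $N$, for every positive Hölder smoothness.

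The proof uses Banaszczyk's theorem on signed series [4] and several known devices. Repeated halving by vector balancing is used for integration in [5], [9] and [10]. Appending unit vectors to the vectors being balanced, in order to retain the behaviour of a random sample, is an idea found in [11]. The combination of truncation and contraction is familiar from robust mean estimation [14].

## 2 Statement of the problem

Let $(X,\rho)$ be a probability space. The main case is $X=[0,1]^d$ with Lebesgue measure. Functions are real, measurable and defined at every point. We write $\rho f=\int f\,d\rho$, and $\|f\|_\infty$ is the supremum of $|f|$. Euclidean norms are denoted by $|\cdot|$, and $C$ denotes absolute constants.

We observe
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the errors are uncorrelated, with mean zero and variance $\sigma^2$. Let $v_1,v_2,\dots$ be orthonormal in $L_2(\rho)$, and put
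$$\bar v_N=(v_1,\dots,v_N)^T,\qquad K_N=|\bar v_N|^2 .$$
The quasi least squares estimator is
$$\hat f_n=\sum_{k=1}^N\Big(\frac1n\sum_{i=1}^n y_iv_k(x_i)\Big)v_k .$$
By orthonormality, its integrated mean squared error $E\|\hat f_n-f\|_2^2$ equals
$$IMSE(\hat f_n,f)=\frac{\sigma^2}{n^2}\sum_{i=1}^nK_N(x_i)+B_{n,N}(f)^2+R(N,f). \tag{1}$$
Here $R(N,f)$ is the squared $L_2$ distance from $f$ to the span of $v_1,\dots,v_N$, and the bias is the seminorm
$$B_{n,N}(f)=\Big|\frac1n\sum_{i=1}^nf(x_i)\bar v_N(x_i)-\rho(f\bar v_N)\Big| .$$

Theorem 1 of [17] assumes (EQ): the design integrates $f$, all $fv_k$ and all $v_k^2$ with error $O(n^{-1/2-\delta})$, uniformly in $k$, for some $\delta>0$.

**Remark 1** *For the trigonometric system (EQ) fails for every design. Given $x_1,\dots,x_n\in[0,1]$, Dirichlet's theorem provides $k\ge1$ such that every $kx_i$ is within $1/12$ of an integer. The average of $2\cos^2(2\pi kx_i)$ is then at least $3/2$, whereas the integral is $1$.*

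Our bounds are expressed through
$$\tau(\kappa)=\sup_N\frac1N\int_{\{K_N>\kappa N\}}K_N\,d\rho,\qquad \omega(p)=\inf_{\kappa\ge0}\big(\tau(\kappa)+\kappa p\big),\quad p>0 .$$
Since $\tau(0)=1$ and $\tau(\kappa)\ge\max(0,1-\kappa)$, the nondecreasing function $\omega$ satisfies
$$\min(1,p)\le\omega(p)\le1,\qquad \omega(ap)\le a\,\omega(p)\quad(a\ge1). \tag{2}$$
Thus $\omega$ may always be replaced by $1$ in an upper bound. If $v_k^2\le\kappa$ for all $k$, then $\omega(p)\le\kappa p$. If the functions $K_N/N$ are uniformly integrable, then $\omega(p)\to0$ as $p\to0$. We also put
$$\eta=\frac Nn\log^5\frac{en}{N},$$
which tends to zero with $N/n$.

Section 3 contains the main theorem and the consistency result. Rates and lower bounds follow in Section 4. Section 5 treats the Legendre and trigonometric systems, and the design points are selected in Section 6.

## 3 Consistency for an arbitrary orthonormal system

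Let $U_1\subset U_2\subset\dots$ be linear spaces of bounded functions with $\dim U_L\le L$. They serve to approximate the response and need not be related to $(v_k)$.

**Theorem 1** *For every orthonormal system $(v_k)$ and every such chain $(U_L)$ there is a sequence $x_1,x_2,\dots$ in $X$ with the following properties for all $n\ge2$ and $1\le N,L\le n$.*

**a)** $\displaystyle\frac1n\sum_{i=1}^nK_N(x_i)\le N\Big(1+\frac C{\sqrt{\log n}}\Big)$.

**b)** *$B_{n,N}(f)\le C\|f\|_\infty$ for every bounded $f$.*

**c)** *For every $g\in U_L$,*
$$B_{n,N}(g)^2\le C\|g\|_\infty^2\Big(\frac Nn\,\omega(L\eta)+\frac{L+\log^4n}{n}\Big).$$

*Moreover, $n^{-1}\sum_{i\le n}g(x_i)\to\rho g$ for every $g\in\bigcup_LU_L$.*

The sequence is assembled from the blocks described in the following lemma, which is proved in Section 6.

**Lemma 1** *There is an absolute constant $m_0$, a power of two, with the following property. Let $m\ge m_0$ be a power of two, $\ell=\log m$ and $\lambda_N=1+\max(0,\log_2(m/N))$. Then there are points $z_1,\dots,z_m$ such that, for all $k\le m$, all $N,L\le m^6$, all $c\in\mathbb R^N$ with $|c|\le1$ and all $g\in U_L$ with $\|g\|_\infty\le1$,*
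$$\sum_{i\le k}K_N(z_i)\le kN+CmN/\sqrt\ell, \tag{3}$$
$$\sum_{i\le m}|c^T\bar v_N(z_i)|\le C(m+\sqrt{mN}), \tag{4}$$
$$\Big|\sum_{i\le k}g(z_i)\bar v_N(z_i)-k\rho(g\bar v_N)\Big|^2\le Cm\Big(N\omega\Big(\frac{NL\lambda_N^3}{m}\Big)+L+\ell^4\Big), \tag{5}$$
$$\Big|\sum_{i\le k}g(z_i)-k\rho g\Big|\le C\big(\sqrt{m(L+\ell^4)}+L\big). \tag{6}$$
*In addition, for every $N\ge1$ and $i\le m$,*
$$K_N(z_i)\le CmN\log^2(2N). \tag{7}$$

**Proof of Theorem 1.** Concatenate blocks of lengths $m_0,2m_0,4m_0,\dots$. The first $n$ points consist of complete blocks and an initial part of one further block. All these blocks have length $m\le m_0n$. Call a block *early* if $m^6<n$, and *late* otherwise. In a late block, (3)–(6) apply to all $N,L\le n$, and $\frac16\log n\le\ell\le C\log n$.

The early blocks contain at most $2n^{1/6}$ points. Hence (7) gives
$$\sum_{\rm early}K_N(x_i)\le Cn^{1/3}N\log^2n,\qquad \sum_{\rm early}\big(1+\sqrt{K_N(x_i)}\big)\le Cn^{1/4}\sqrt N\log n. \tag{8}$$

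Adding (3) over the late blocks and using (8) proves a). In the same way, (4) and (8) give $\sum_{i\le n}|c^T\bar v_N(x_i)|\le Cn$ for $|c|\le1$. Together with Bessel's inequality this proves b). For fixed $g\in U_L$, the sum of the errors (6) and of the contributions of the early points is $O(\sqrt n\log^2n)$. This proves the last assertion.

For c), let $\|g\|_\infty\le1$. We have to show that $nB_{n,N}(g)\le CS$, where
$$S=\sqrt{nN\omega(L\eta)}+\sqrt{n(L+\log^4n)} .$$
By (2) we have $\omega(L\eta)\ge N/n$, so $N\le S$. By (8), the early blocks contribute at most
$$Cn^{1/4}\sqrt N\log n\le C(N+\sqrt n\log^2n)\le CS .$$

For the late blocks we add the square roots of (5). The terms $\sqrt{m(L+\ell^4)}$ have sum at most $CS$. The terms containing $\omega$ from blocks with $m<N$ have sum at most $\sum_{m<N}\sqrt{mN}\le CN$.

Put $\Lambda=\log(en/N)$. There are at most $C\Lambda$ blocks with $m\ge N$, and in each of them $\lambda_N\le C\Lambda$. For any $\kappa\ge0$, their terms containing $\omega$ have sum at most
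$$\sum_m\Big(\sqrt{mN\tau(\kappa)}+N\sqrt{\kappa L\lambda_N^3}\Big)\le C\Big(\sqrt{nN\tau(\kappa)}+N\sqrt{\kappa L\Lambda^5}\Big)\le C\sqrt{nN(\tau(\kappa)+\kappa L\eta)} .$$
Taking the infimum over $\kappa$ proves c). •

On $X=[0,1]^d$, let $U_L$ consist of the polynomials of degree less than $\lfloor L^{1/d}\rfloor$ in each variable. We call a sequence given by Theorem 1 for this chain a *balanced sequence* for $(v_k)$. It does not depend on $f$, on its smoothness, on $\sigma$ or on the choice of $N(n)$.

**Corollary 1** *Let $(v_k)$ be any complete orthonormal system on $[0,1]^d$. A balanced sequence for it is equidistributed. If $N(n)\to\infty$ and $N(n)/n\to0$, then on this sequence $IMSE(\hat f_n,f)\to0$ for every continuous $f$.*

**Proof.** Equidistribution follows from the last assertion of Theorem 1 and the Weierstrass theorem. In (1), the first term tends to zero by a), and the third by completeness. For every polynomial $g$, parts b) and c) give $\limsup_n B_{n,N}(f)\le C\|f-g\|_\infty$. The right side can be made arbitrarily small. •

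The conditions on $N(n)$ cannot be weakened in general. If $|v_k|\equiv1$, as for the Walsh system, the variance in (1) is $\sigma^2N/n$ for every design. The condition $N\to\infty$ is needed for $R(N,f)\to0$.

**Remark 2** *On any probability space, if each $v_k$ is bounded, one may take $U_L=\operatorname{span}(v_1,\dots,v_L)$. With $d_N(f)=\inf_{g\in U_N}\|f-g\|_\infty$, Theorem 1 then gives, for all bounded $f$, $n\ge2$ and $N\le n$,*
$$IMSE(\hat f_n,f)\le C\Big((\sigma^2+\|f\|_\infty^2)\frac{N+\log^4n}{n}+d_N(f)^2\Big).$$
*The constant does not depend on the bounds for the $v_k$.*

## 4 Convergence rates and their optimality – general results

In this section and the next, $X=[0,1]^d$. Write $\mu=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. Let $W^\mu$ be the space of $r$ times continuously differentiable functions whose derivatives of order $r$ are Hölder continuous with exponent $\alpha$. Its usual norm is denoted by $\|\cdot\|_\mu$. In Theorems 2 and 3, the constants implied by $\lesssim$ and $\gtrsim$ depend only on $\mu$ and $d$.

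**Theorem 2** *Let $(v_k)$ be any orthonormal system, and let the design be a balanced sequence for it. For all $0<\mu<d/2$, $f\in W^\mu$, $n\ge2$ and $N\le n$,*
$$B_{n,N}(f)^2\lesssim\|f\|_\mu^2\Big(\frac Nn\,\omega(\eta)^{2\mu/d}+n^{-2\mu/d}\Big). \tag{9}$$

**Proof.** Let $\|f\|_\mu\le1$, $s=\mu/d<1/2$ and $2^J\le n<2^{J+1}$. Jackson's theorem provides $g_j\in U_{2^j}$ with $\|f-g_j\|_\infty\lesssim2^{-js}$. Put $g_{-1}=0$, so that $\|g_j-g_{j-1}\|_\infty\lesssim2^{-js}$ for $j\ge0$.

Apply Theorem 1 b) to $f-g_J$, and apply Theorem 1 c) and (2) to each $g_j-g_{j-1}$. This gives
$$B_{n,N}(f)\lesssim n^{-s}+\sum_{j=0}^J2^{-js}\Big(\sqrt{\frac Nn}\,\min\big(1,2^j\omega(\eta)\big)^{1/2}+\frac{2^{j/2}+\log^2n}{\sqrt n}\Big).$$
Splitting at $2^j=1/\omega(\eta)$ shows that the first part of the sum is $\lesssim\sqrt{N/n}\,\omega(\eta)^s$. The second part is $\lesssim n^{-s}$, because $s<1/2$. •

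Smoother functions belong to the spaces covered by Theorem 2. The next statement therefore has no upper restriction on $\mu$.

**Corollary 2** *Let $(v_k)$ be any orthonormal system, and let the design be a balanced sequence for it. Let $\mu>0$, and let $H$ be a bounded subset of $W^\beta$ for some $\beta>d\mu/(d+2\mu)$, for instance $\beta=\mu$. Assume that*
$$\sup_{f\in H}R(N,f)=O(N^{-2\mu/d}). \tag{SM}$$
*If $N(n)\asymp n^{d/(d+2\mu)}$, then*
$$\sup_{f\in H}IMSE(\hat f_n,f)=O\big(n^{-2\mu/(d+2\mu)}\big). \tag{10}$$
*If, in addition, the functions $K_N/N$ are uniformly integrable, then uniformly on $H$*
$$IMSE(\hat f_n,f)\le R(N,f)+(\sigma^2+o(1))\frac Nn. \tag{11}$$

**Proof.** Since $d\mu/(d+2\mu)<d/2$, we may decrease $\beta$ and assume $\beta<d/2$. The condition on $\beta$ gives $n^{-2\beta/d}=o(N/n)$. By (9), the squared bias is $O(N/n)$ uniformly on $H$. It is $o(N/n)$ when $\omega(\eta)\to0$. Now use (1) and Theorem 1 a). •

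We next show that (9) is nearly the best possible bound, even for designs chosen separately for each $n$ and $N$.

**Theorem 3** *Let $\mu>0$, $\kappa\ge1$ and $1\le N\le n$. There is a complete orthonormal system, depending on these parameters and satisfying $v_k^2\le\kappa$ for all $k$, such that for every choice of $x_1,\dots,x_n$*
$$\sup_{\|f\|_\mu\le1}B_{n,N}(f)^2\gtrsim\frac Nn\min\Big(1,\frac{\kappa N}{n}\Big)^{2\mu/d}+n^{-2\mu/d}. \tag{12}$$

**Proof.** It suffices to find a system for each term separately and to take the one belonging to the larger term. Put $s=\mu/d$.

Fix a smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$, equal to $1$ on $[1/4,3/4]^d$. For $L=2^{jd}$, let $\varphi_Q$ be its rescaled copy on each of the $L$ open dyadic cubes $Q$ of side $2^{-j}$. For coefficients $|\chi_Q|\le1$, the function
$$f=L^{-s}\sum_Q\chi_Q\varphi_Q \tag{13}$$
satisfies $\|f\|_\mu\lesssim1$.

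For the second term, take the Walsh system with $v_1=1$, and choose $2n\le L<2^{d+1}n$. Put $\chi_Q=1$ for the cubes without design points and $\chi_Q=0$ for the others. Then $B_{n,N}(f)\ge\rho f\gtrsim n^{-s}$.

For the first term we may assume that $N$ and $\kappa$ are powers of two with $\kappa N\le n$. Indeed, the bias increases with $N$, and decreasing $N$ and $\kappa$ to the largest such values changes this term by a bounded factor. Choose $L=2^{jd}$ with
$$4n/(\kappa N)\le L<2^{d+2}n/(\kappa N).$$

The binary digits of the coordinates are independent under $\rho$. Skip the first $j+2$ digits of the first coordinate. Its next $\log_2\kappa$ digits partition $X$ into $\kappa$ sets. Multiply their indicators by $\sqrt\kappa$ and by all Walsh functions in the digits not used for this partition. This produces a complete orthonormal system with $v_k^2\le\kappa$.

Let $S$ be one set of the partition. The following $\log_2N$ digits divide $S$ into $N$ sets $I$. List first the $N$ basis functions supported on $S$ whose Walsh factor involves only these digits. They span the same space as the orthonormal functions $\sqrt{\kappa N}\,1_I$, so
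$$B_{n,N}(f)^2=\kappa N\sum_I\Big(\frac1n\sum_{i:\,x_i\in I}f(x_i)-\int_If\Big)^2 .$$

If $S$ contains more than $2n/\kappa$ design points, the basis function $\sqrt\kappa\,1_S$ shows that $B_{n,N}(1)^2\ge1/\kappa\ge N/n$.

Otherwise at least half of the $LN$ sets $Q\cap I$ contain no design point. Independence of the digits gives $\int_I\varphi_Q\ge2^{-d}/(L\kappa N)$. Average over independent random signs $\chi_Q$ in (13). The mixed terms vanish, and
$$E_\chi B_{n,N}(f)^2\gtrsim L^{-2s}\,\kappa N\,\frac{LN}{(L\kappa N)^2}=\frac{L^{-1-2s}}{\kappa}\gtrsim\frac Nn\Big(\frac{\kappa N}{n}\Big)^{2s}.$$
This proves (12). •

**Remark 3** *Let $\mu<d/2$. For systems with $v_k^2\le\kappa$ we have $\omega(\eta)\le\min(1,\kappa\eta)$. Hence, apart from constants, (9) and (12) differ by at most the factor $\log^{10\mu/d}(en/N)$. We do not determine the exact power of this logarithm. Over all orthonormal systems there is no gap: taking $\kappa=n/N$ shows that the worst case order of the squared bias is exactly $N/n+n^{-2\mu/d}$.*

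## 5 Experimental designs for two classical systems

### 5.1 Estimation by Legendre polynomials

Order the tensor products of the orthonormal Legendre polynomials by their largest coordinate degree. Jackson's theorem gives (SM) on the unit ball of $W^\mu$ for every $\mu>0$. By Bernstein's inequality for Legendre polynomials, all $v_k^2$ are bounded by the integrable function
$$C^d\prod_{j=1}^d\big(x^{(j)}(1-x^{(j)})\big)^{-1/2}.$$
Thus the functions $K_N/N$ are uniformly integrable, and Corollary 2 yields the following.

**Corollary 3** *For every $d$, a balanced sequence for the Legendre system satisfies (10) and (11) on the unit ball of $W^\mu$ for every $\mu>0$, when $N(n)\asymp n^{d/(d+2\mu)}$.*

The corresponding statement in [17] uses an explicit sequence and concerns the rate for $d=1$ and $\mu\le1$.

### 5.2 Estimation by the trigonometric system

Consider the trigonometric functions of degree at most $M$ in each variable. Then $N=(2M+1)^d$ and $K_N\equiv N$. As in [17], let $x_i=\{i\theta\}$ be the componentwise fractional part of $i\theta$, where $\theta\in\mathbb R^d$. Smoothness now refers to the periodic extension of $f$.

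Write $\langle t\rangle$ for the distance from $t$ to the nearest integer. For $\mu\ge0$ consider the condition
$$\inf_{k\in\mathbb Z^d\setminus\{0\}}|k|_\infty^{d+\mu}\,\langle k^T\theta\rangle>0. \tag{$D_\mu$}$$

**Theorem 4** **a)** *The estimator is consistent for every continuous periodic $f$ and every $M(n)\to\infty$ with $M(n)^d/n\to0$ if and only if $(D_0)$ holds.*

**b)** *Let $\mu>0$. Some choice of $M(n)$ gives the rate (10) on the unit ball of periodic $W^\mu$ if and only if $(D_\mu)$ holds. In that case every $M(n)\asymp n^{1/(d+2\mu)}$ does so.*

**Proof.** Here implied constants are independent of $n$, $M$ and $k$. Put $\alpha_k=\langle k^T\theta\rangle$ and $e_n(k)=n^{-1}\sum_{j\le n}\exp(2\pi{\rm i}\,jk^T\theta)$. For $\alpha_k>0$, summing the geometric series gives
$$\frac{2\langle n\alpha_k\rangle}{\pi n\alpha_k}\le|e_n(k)|\le\frac1{2n\alpha_k}. \tag{14}$$

*Sufficiency.* Let $\delta=\min\{\alpha_k:0<|k|_\infty\le4M\}$ and $\Delta=1/(n\delta)$. The numbers $k^T\theta$ with $|k|_\infty\le2M$ are $\delta$-separated modulo one and include zero. Therefore
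$$\sum_{0<|k|_\infty\le2M}|e_n(k)|^2\le2\sum_{j\ge1}(2nj\delta)^{-2}\le\Delta^2 .$$

Let $g,h$ be trigonometric polynomials of degree at most $M$, with $\|h\|_2\le1$. By the Cauchy–Schwarz inequality, the design integrates $gh$ with error at most $\Delta\|gh\|_2\le\Delta\|g\|_\infty$.

The large sieve inequality [15], in its dual form, states that
$$\sum_{j=1}^n\Big|\sum_rb_re^{2\pi{\rm i}jt_r}\Big|^2\le(n+\delta^{-1})\sum_r|b_r|^2$$
whenever the $t_r$ are $\delta$-separated modulo one. Hence $n^{-1}\sum_ih(x_i)^2\le1+\Delta$. Taking the supremum over $h$, we obtain
$$B_{n,N}(f)\le\Delta\|g\|_\infty+\big(1+\sqrt{1+\Delta}\big)\|f-g\|_\infty .$$

Under $(D_\mu)$ we have $\Delta\lesssim M^{d+\mu}/n$. In case a) this tends to zero, and $g$ can be chosen to converge uniformly to $f$. In case b), with $M\asymp n^{1/(d+2\mu)}$, we have $\Delta\lesssim M^{-\mu}$, and Jackson's theorem gives $\|f-g\|_\infty\lesssim M^{-\mu}$. Since the variance is $\sigma^2N/n$ and $R(N,f)\le\|f-g\|_\infty^2$, both claims follow from (1).

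*Necessity.* For the constant response,
$$IMSE(\hat f_n,1)\ge|e_n(k)|^2\qquad\text{whenever }0<|k|_\infty\le M. \tag{15}$$
In case b), the approximation error of $(M+1)^{-\mu}\cos(2\pi(M+1)x^{(1)})$ forces $M(n)\ge an^{1/(d+2\mu)}$ for some $a>0$ and all large $n$. Thus $M(n)\to\infty$ in both cases, and (15) shows that $\alpha_k>0$ for all $k\ne0$.

Suppose that $(D_0)$ fails in case a). Choose $k_j$ with $|k_j|_\infty^d\alpha_{k_j}\to0$, and put $n_j=\lfloor1/(2\alpha_{k_j})\rfloor$. Then $|k_j|_\infty\to\infty$, and we may assume that the $n_j$ increase strictly. The choice $M(n)=|k_j|_\infty$ for $n_j\le n<n_{j+1}$ is admissible. But (14) gives $|e_{n_j}(k_j)|\ge2/\pi$, which contradicts consistency.

In case b), let $|k|_\infty$ be large and put $n_k=\lceil(|k|_\infty/a)^{d+2\mu}\rceil$. By (15),
$$|e_n(k)|\lesssim n^{-\mu/(d+2\mu)}\qquad\text{for all }n\ge n_k .$$
It follows that $n_k\alpha_k>1/2$, since otherwise $|e_{n_k}(k)|\ge2/\pi$. Steps of length $\alpha_k\le1/2$ cannot jump over the interval $[1/4,3/4]$. Hence some $n\in[n_k,2n_k]$ has $\langle n\alpha_k\rangle\ge1/4$. For this $n$, (14) gives
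$$\alpha_k\gtrsim n^{-(d+\mu)/(d+2\mu)}\gtrsim|k|_\infty^{-d-\mu}.$$
This proves $(D_\mu)$. •

**Remark 4** *By Schmidt's theorem [20], $(D_\mu)$ holds for all $\mu>0$ if $1,\theta^{(1)},\dots,\theta^{(d)}$ are algebraic and linearly independent over the rationals. The generators proposed in [17] therefore attain the rate (10) for every $\mu>0$; Corollary 4 there concerns integers $\mu\ge2$. Condition $(D_0)$ defines the badly approximable vectors, which also characterize quasi-uniformity of $\{i\theta\}$, see [8].*

## 6 Selecting the design points

It remains to prove Lemma 1. We return to a general probability space.

### 6.1 Balancing several criteria at once

Let $\gamma$ denote a standard Gaussian vector of the appropriate dimension. For a seminorm $q$ on a Euclidean space, put $\|q\|=\sup_{|\xi|\le1}q(\xi)$. We use three standard facts (see [6], [23]).

**(G1)** Gaussian concentration gives $P\big(q(\gamma)>Eq(\gamma)+\|q\|\sqrt{2u}\big)\le e^{-u}$ for $u>0$, and
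$$E\max_{j\le J}q_j(\gamma)\le\max_jEq_j(\gamma)+\sqrt{2\log J}\,\max_j\|q_j\| .$$

**(G2)** Let $w$ be a vector-valued function. Suppose that functions $\phi_c$, $|c|\le1$, satisfy $\phi_0=0$ and $|\phi_c-\phi_{c'}|\le a|(c-c')^Tw|$ pointwise. For any points $\zeta_i$, the Sudakov–Fernique inequality gives
$$E\sup_c\Big|\sum_i\gamma_i\phi_c(\zeta_i)\Big|\le2a\Big(\sum_i|w(\zeta_i)|^2\Big)^{1/2}.$$

**(G3)** The expected spectral norm of a standard Gaussian $L\times N$ matrix is at most $\sqrt L+\sqrt N$.

Banaszczyk's theorem ([4]; see also [12, Theorem 7]) is as follows. Let $\beta_1,\dots,\beta_M$ have Euclidean norm at most one, and let $\mathcal K$ be a symmetric convex body of Gaussian measure at least $1-1/(2M)$. Then there are signs $\chi_i$ such that $\sum_{i\le k}\chi_i\beta_i\in5\mathcal K$ for all $k\le M$.

**Lemma 2** *Given vectors $\beta_1,\dots,\beta_M$ of norm at most $3$ and seminorms $q_1,\dots,q_J$, there are signs $\chi_i$ such that, for all $j\le J$ and $k\le M$,*
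$$q_j\Big(\sum_{i\le k}\chi_i\beta_i\Big)\le15\Big(Eq_j(\gamma)+\|q_j\|\sqrt{2\log(4JM)}\Big).$$

**Proof.** By (G1), the symmetric convex set on which each $q_j$ is bounded by the corresponding bracket has Gaussian measure at least $1-1/(4M)$. Intersect it with a sufficiently large ball, and apply Banaszczyk's theorem to the vectors $\beta_i/3$. •

### 6.2 The halving method

Let $\pi$ be a probability measure, $m\ge3$ and $\ell=\log m$. A *test* $(w,\psi,G)$ consists of

- a function $w$ with values in a finite-dimensional Euclidean space,
- a $1$-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$,
- a finite nonempty set $G$ of functions bounded in absolute value by one.

Write $\psi_c=\psi(c^Tw)$ for $|c|\le1$. The test *has parameters* $t,V,b>0$ if, everywhere and for all such $c$,
$$\pi|w|^2\le t,\qquad |w|^2\le mt/\ell,\qquad \pi\big[(c^Tw)^2\big]\le V,\qquad |\psi_c|\le b .$$

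**Lemma 3** *Let at most $m^7$ tests be given, each with its own parameters. Let $\Phi$ be a function with values in $\mathbb R^D$ and $|\Phi|\le1$. Let at most $m^7$ seminorms $q$ on $\mathbb R^D$ with $\|q\|\le1$ be given. Then there are points $z_1,\dots,z_m$ such that*
$$\nu_k\phi=\sum_{i\le k}\phi(z_i)-k\pi\phi$$
*satisfies the following bounds for all $k\le m$. For every test, with $u=\ell+\log|G|$,*
$$\sup_{g\in G,\ |c|\le1}|\nu_k(g\psi_c)|\le C\big(\sqrt{mt}+\sqrt{mVu}+bu\big). \tag{16}$$
*For every given seminorm,*
$$q(\nu_k\Phi)\le C\big(Eq(\gamma)+\sqrt\ell\big). \tag{17}$$

Thus the points treat the tests as well as a random sample would, while $\Phi$ is integrated much more accurately.

**Proof.** *Step 1: the initial list.* Attach to each test the families
$$F_1=\{|w|^2\},\qquad F_2=\{\psi_c^2:|c|\le1\},\qquad F_3=\{g\psi_c:g\in G,\ |c|\le1\}.$$
Since $w$ is bounded, they are totally bounded in the supremum norm. By the law of large numbers there are $T\ge1$ and $2^T$ points whose empirical distribution $\pi'$ satisfies, for all tests,
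$$\pi'|w|^2\le2t,\quad \sup_c\pi'\psi_c^2\le2V,\quad m\sup_{\phi\in F_3}|(\pi'-\pi)\phi|\le\sqrt{mt},\quad m|(\pi'-\pi)\Phi|\le1. \tag{18}$$
Let $P_T$ be the concatenation of $m$ copies of this list.

We construct lists $P_r$ of length $m2^r$ for $r=T-1,\dots,0$. The list $P_0$ will be $z_1,\dots,z_m$. Let $\pi_{r,k}$ be the measure giving mass $2^{-r}$ to each of the first $k2^r$ entries of $P_r$. Then $\pi_{T,k}=k\pi'$. For each test put
$$A_r=\pi_{r,m}|w|^2,\qquad Y_r=\sup_c\pi_{r,m}\psi_c^2 .$$

*Step 2: one halving.* Write $P_r=(\zeta_1,\zeta_1',\dots,\zeta_M,\zeta_M')$, where $M=m2^{r-1}$. Given signs $\chi_i$, form $P_{r-1}$ by keeping $\zeta_i$ if $\chi_i=1$ and $\zeta_i'$ otherwise. Then
$$(\pi_{r-1,k}-\pi_{r,k})\phi=2^{-r}\sum_{i\le k2^{r-1}}\chi_i\big(\phi(\zeta_i)-\phi(\zeta_i')\big). \tag{19}$$

Choose the signs by Lemma 2, applied to
$$\beta_i=\big(e_i,\ \Phi(\zeta_i)-\Phi(\zeta_i')\big)\in\mathbb R^M\times\mathbb R^D,$$
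where $e_i$ is the $i$th unit vector. On the second component use the given seminorms. On the first component use, for each test and $j=1,2,3$,
$$q_j(\xi)=\sup_{\phi\in F_j}\Big|\sum_{i\le M}\xi_i\big(\phi(\zeta_i)-\phi(\zeta_i')\big)\Big| .$$
There are $J\le4m^7$ seminorms in all, so $\log(4JM)\le Cr\ell$.

Since $\|q_j\|^2\le2^{r+1}\sup_{\phi\in F_j}\pi_{r,m}\phi^2$, we have
$$\|q_1\|^2\le2^{r+1}\frac{mt}{\ell}A_r,\qquad\|q_2\|^2\le2^{r+1}b^2Y_r,\qquad\|q_3\|^2\le2^{r+1}Y_r .$$
Clearly $Eq_1(\gamma)\le\|q_1\|$. Apply (G2) separately to the points $\zeta_i$ and $\zeta_i'$. For $F_2$ take $a=2b$. For $F_3$ take $a=1$ for each fixed $g$, and then use (G1) for the maximum over $G$. This gives
$$Eq_2(\gamma)\le C2^{r/2}b\sqrt{A_r},\qquad Eq_3(\gamma)\le C2^{r/2}\big(\sqrt{A_r}+\sqrt{Y_r\log|G|}\big).$$

With $\delta_r=C\sqrt r\,2^{-r/2}$, Lemma 2 and (19) now yield, for all $k\le m$,
$$A_{r-1}\le A_r+\delta_r\sqrt{mtA_r},\qquad Y_{r-1}\le Y_r+\delta_rb\big(\sqrt{A_r}+\sqrt{\ell Y_r}\big), \tag{20}$$
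$$\sup_{\phi\in F_3}|(\pi_{r-1,k}-\pi_{r,k})\phi|\le\delta_r\big(\sqrt{A_r}+\sqrt{uY_r}\big), \tag{21}$$
$$q\big((\pi_{r-1,k}-\pi_{r,k})\Phi\big)\le\delta_r\big(Eq(\gamma)+\sqrt\ell\big). \tag{22}$$

*Step 3: summation.* We have $\sum_r\delta_r\le C$. Put $A=\max_rA_r$ and $Y=\max_rY_r$. By (18) and (20),
$$A\le2mt+C\sqrt{mtA},\qquad Y\le2mV+Cb\sqrt A+Cb\sqrt{\ell Y}.$$
Solving these inequalities gives $A\le Cmt$ and $Y\le C(mV+b\sqrt{mt}+b^2\ell)$. Since $\ell\le u$, it follows that
$$\sqrt A+\sqrt{uY}\le C\big(\sqrt{mt}+\sqrt{mVu}+bu\big).$$
Summing (21) and (22) over $r$ and using (18) proves (16) and (17). •

### 6.3 The selected blocks

**Proof of Lemma 1.** It suffices to prove (4)–(6) when $N$ and $L$ are powers of two. The general case follows by rounding them up, because $\lambda_N$ is nonincreasing and (2) holds.

*Step 1: splitting the basis vector.* For each such pair $N,L\le m^6$, put $p=NL\lambda_N^3/m$ and choose $\kappa\ge0$ with
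$$\tau(\kappa)+\kappa p\le2\omega(p). \tag{23}$$
If $NL>m$, then $\omega(p)=1$ and we take $\kappa=0$. Define
$$w=\bar v_N1_{\{K_N>\kappa N\}},\qquad w'=\bar v_N-w,\qquad t_0=2N\omega(p).$$
These objects depend on the pair $(N,L)$. They satisfy
$$\rho|w|^2\le t_0,\qquad\rho\big[(c^Tw)^2\big]\le|c|^2,\qquad|w'|^2\le\kappa N .$$
The part $w$ will be controlled by tests, and the part $w'$ through $\Phi$.

*Step 2: removing an exceptional set.* Let $Z$ be the set on which $|w|^2>mt_0/\ell^2$ for some pair, or $K_{2^j}>m2^j(j+1)^2$ for some $j\ge0$. There are at most $C\ell^2$ pairs. By Markov's inequality, if $m_0$ is large,
$$\rho(Z)\le C\ell^4/m\le1/2 .$$

Outside $Z$, (7) holds. The pairs with $L=m^6$ have $w=\bar v_N$ and $t_0=2N$. Hence, outside $Z$,
$$K_N\le4mN/\ell^2\qquad\text{for every integer }N\le m^6. \tag{24}$$

We apply Lemma 3 on $X\setminus Z$, with $\pi$ the conditional distribution of $\rho$ on this set. The density of $\pi$ is at most $1+2\rho(Z)\le2$. Its squared $L_2(\rho)$ distance from $1$ is at most $2\rho(Z)$. Therefore
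$$m|\pi\phi-\rho\phi|\le C\ell^2\sqrt m\,\|\phi\|_2 . \tag{25}$$

*Step 3: the tests.* Let $G_L$ be a $1/2$-net in the unit ball of $(U_L,\|\cdot\|_\infty)$ with $|G_L|\le5^L$. For each pair put
$$h=\sqrt{m/(L+\ell)},\qquad\psi(z)=\max(-h,\min(h,z)),\qquad\psi^*(z)=\max(0,|z|-h).$$
We use the following tests. The first is used for every integer $N\le m^6$, and the others for all the pairs.

| Test | $t$ | $V$ | $b$ |
|---|---|---|---|
| $(K_N,\mathrm{id},\{1\})$ | $8mN^2/\ell^2$ | $8mN^2/\ell^2$ | $4mN/\ell^2$ |
| $(\bar v_N,\lvert\cdot\rvert,\{1\})$ | $4N$ | $2$ | $2\sqrt{mN}/\ell$ |
| $(1,\mathrm{id},G_L)$ | $1$ | $1$ | $1$ |
| $(w,\psi,G_L)$ | $2t_0$ | $2$ | $h$ |
| $(w,\psi^*,\{1\})$ | $2t_0$ | $2$ | $\sqrt{mt_0}/\ell$ |

The parameters are valid by the definition of $Z$, by (24), and because $\pi\le2\rho$ and $\ell\ge2$. For large $m_0$ there are at most $m^7$ tests.

*Step 4: the function $\Phi$.* By John's ellipsoid theorem, $U_L$ has a Euclidean norm $\|\cdot\|_*$ with $\|g\|_*\le\|g\|_\infty\le\sqrt L\|g\|_*$. Let $\bar u_L$ list an orthonormal basis for this norm, padded with zeros to length $L$. Then $|\bar u_L(x)|\le\sqrt L$ for all $x$. Moreover, every $g\in U_L$ has the form $a^T\bar u_L$ with $|a|\le\|g\|_\infty$.

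Let $\Phi$ be the direct sum, over all pairs with $\kappa>0$, of the $L\times N$ matrices
$$(2\lambda_N^3\kappa NL)^{-1/2}\,\bar u_L\,w'^T,$$
equipped with the Frobenius norm. If there is no such pair, take $\Phi=0$. These pairs satisfy $NL\le m$. For each $N$ there are at most $\lambda_N$ of them, and the values $\lambda_N$ are distinct positive integers. Hence
$$|\Phi|^2\le\sum_{j\ge1}\frac1{2j^2}<1 .$$
As seminorms $q$ take the spectral norms of the individual matrices. Let $z_1,\dots,z_m$ be the points given by Lemma 3.

*Step 5: verification.* The first test gives $|\nu_kK_N|\le CmN/\sqrt\ell$. Since $k\pi K_N\le kN+C\ell^4N$, this proves (3). The second test and $\pi|c^T\bar v_N|\le\sqrt2$ prove (4). The third test and (25) prove (6).

For (5), note that $|z-\psi(z)|=\psi^*(z)\le z^2/h$, so that $\pi\psi_c^*\le2/h$. For $g\in G_L$ and $|c|\le1$, the last two tests give
$$|\nu_k(g\,c^Tw)|\le|\nu_k(g\psi_c)|+|\nu_k\psi_c^*|+2m\,\pi\psi_c^*\le C\big(\sqrt{mt_0}+\sqrt{m(L+\ell)}\big).$$
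Here we used $u\le2(L+\ell)$ in the fourth test and $u=\ell$ in the fifth. The map $g\mapsto|\nu_k(gw)|$ is a seminorm on $U_L$. Its maximum on the unit ball is therefore at most twice its maximum on $G_L$. Thus, for all $g\in U_L$ with $\|g\|_\infty\le1$,
$$|\nu_k(gw)|^2\le Cm\big(N\omega(p)+L+\ell\big). \tag{26}$$

If $\kappa=0$, then $w'=0$. Otherwise write $g=a^T\bar u_L$ with $|a|\le1$. By (17) and (G3),
$$|\nu_k(gw')|^2\le C\lambda_N^3\kappa NL\,(N+L+\ell)=Cm\kappa p\,(N+L+\ell).$$
By (23), $\kappa p\le2\omega(p)\le2$, so this is also bounded by the right side of (26).

Finally, add the contributions of $w$ and $w'$, and replace $\pi$ by $\rho$ using (25) with $\phi=g\,c^T\bar v_N$. This proves (5). •

## References

[1] An C., Cai M. and Goda T. Quasi-Monte Carlo hyperinterpolation. arXiv:2506.11622, 2025.

[2] An C. and Wu H.-N. Bypassing the quadrature exactness assumption of hyperinterpolation on the sphere. arXiv:2209.11012, 2022.

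[3] An J. and Owen A. B. Quasi-regression. *J. Complexity*, 17:588–607, 2001.

[4] Banaszczyk W. On series of signed vectors and their rearrangements. *Random Structures Algorithms*, 40:301–316, 2012.

[5] Bansal N. and Jiang H. Quasi-Monte Carlo beyond Hardy–Krause. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2025.

[6] Boucheron S., Lugosi G. and Massart P. *Concentration Inequalities.* Oxford University Press, Oxford, 2013.

[7] Chkifa A., Dolbeault M., Krieg D. and Ullrich M. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

[8] Dick J., Goda T., Larcher G., Pillichshammer F. and Suzuki K. On the quasi-uniformity properties of quasi-Monte Carlo point sets and sequences – Part I: Lattices and Kronecker sequences. arXiv:2502.06202, 2025.

[9] Dwivedi R. and Mackey L. Kernel thinning. *J. Mach. Learn. Res.*, 25, 2024.

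[10] Ercan E. Vector balancing in convex order. arXiv:2609.38228, 2026.

[11] Harshaw C., Sävje F., Spielman D. A. and Zhang P. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 119, 2024.

[12] Kulkarni J., Reis V. and Rothvoss T. Optimal online discrepancy minimization. arXiv:2308.01406, 2023.

[13] Limonova I. and Temlyakov V. On sampling discretization in $L_2$. *J. Math. Anal. Appl.*, 515, 2022.

[14] Lugosi G. and Mendelson S. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 49:393–410, 2021.

[15] Montgomery H. L. and Vaughan R. C. The large sieve. *Mathematika*, 20:119–134, 1973.

[16] Rafajłowicz E. Nonparametric orthogonal series estimators of regression: a class attaining the optimal convergence rate in $L_2$. *Statist. Probab. Letters*, 5:219–224, 1987.

[17] Rafajłowicz E. and Schwabe R. The performance of equidistributed sequences in nonparametric regression based on a quasi least squares method. Preprint.

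[18] Rafajłowicz E. and Schwabe R. Equidistributed designs in nonparametric regression. *Statist. Sinica*, 13:129–142, 2003.

[19] Rafajłowicz E. and Schwabe R. Halton and Hammersley sequences in multivariate nonparametric regression. *Statist. Probab. Letters*, 76:803–812, 2006.

[20] Schmidt W. M. Simultaneous approximation to algebraic numbers by rationals. *Acta Math.*, 125:189–201, 1970.

[21] Sloan I. H. Polynomial interpolation and hyperinterpolation over general regions. *J. Approx. Theory*, 83:238–254, 1995.

[22] Stone C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10:1040–1053, 1982.

[23] Vershynin R. *High-Dimensional Probability.* Cambridge University Press, Cambridge, 2018.
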